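# Fair Performance Metric Elicitation with Unknown, Overlapping Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

*Fair to whom?* Procedures for eliciting a group-fair metric from pairwise comparisons must be told the sensitive groups, and they require the groups to be disjoint. We remove both requirements. The population consists of $n$ cells, a classifier can make $q$ types of error, and the oracle penalizes discrepancies between arbitrary unknown unions of cells, so its metric may have exponentially many terms. We show that $\tilde\Theta(qn^2/\epsilon^2)$ comparisons are necessary and sufficient to recover the metric to relative error $\epsilon$, plus a negligible additive error, on all classifiers at once. The procedure runs in polynomial time. Given a list of $M$ candidate pairs of groups, the complexity is $\tilde\Theta(qn\log M/\epsilon^2)$. The main step samples a single term of the hidden metric using comparisons alone. For a metric with $N$ terms, the procedure tolerates feedback noise $N^{-2}$, up to polynomial factors in the other parameters, and no procedure with polynomially many queries tolerates noise of order $N^{-1/2}$.

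## 1 Introduction

Choosing a fairness metric involves deciding which groups to compare, how much each discrepancy matters, and how much predictive performance to give up. Metric elicitation [1, 2] infers such preferences by asking a user, the oracle, to compare classifiers. Hiranandani, Narasimhan and Koyejo [3] showed how to elicit the last two decisions when the first has been made. For $n$ known, disjoint groups and $q$ types of error, their procedure recovers every parameter of the metric with $\tilde O(qn^2)$ queries. They list overlapping and unknown groups as open problems, and they conjecture that their query bounds are tight.

The first decision is often the hardest. A user may care about women, about older applicants, and about older women in one region, and parity for the first two groups does not give parity for the third [5]. Making each intersection a separate group does not solve the problem, because a penalty on the difference of two averages is generally not a sum of penalties on pairs of intersections. Nor can one afford a query for each parameter, since $n$ intersections generate about $4^n$ pairs of groups.

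We show that there is no need to visit the parameters one by one. Along a line in the space of rates, the metric is convex and piecewise linear, with one kink for each pair of groups that it penalizes. If we tilt this function by a random slope, its minimum falls on each kink with probability proportional to the size of that kink. Binary search finds the minimum, so comparisons let us *sample* a term of the metric. A few more comparisons reveal which cells the term contrasts. We then use the samples to adapt the distribution of lines, until a small sample represents the whole metric.

**Contributions.** We determine the query complexity of fair metric elicitation at relative error $\epsilon$, up to logarithmic factors (Theorems 2 and 3 give the parameter ranges).

| What is known about the groups | Earlier work | This paper |
|---|---|---|
| $n$ given disjoint groups | $\tilde O(qn^2)$ [3] | $\tilde\Theta(qn/\epsilon^2)$ for $\epsilon\ge n^{-1/2}$ |
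| A list of $M$ candidate pairs, possibly overlapping | open | $\tilde\Theta(qn\log M/\epsilon^2)$ |
| Only that they are unions of $n$ cells | open | $\tilde\Theta(qn^2/\epsilon^2)$ |

At fixed accuracy, the budget that [3] spends on $n$ known groups therefore suffices for all $2^n$ groups at once. For disjoint groups, the quadratic order conjectured in [3] is necessary when $\epsilon\le n^{-1/2}$, but not at fixed $\epsilon$. We also show that the price of many groups is paid in the precision of the answers (Theorem 4). The upper bounds follow from a general result: a function $x\mapsto\|\mathbf Wx\|_1$ can be sparsified from black-box access, at a cost logarithmic in the number of rows of $\mathbf W$ (Theorem 1).

**Notations.** We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for an all-ones vector, and $e_l$ for a standard basis vector. An unlabelled norm is the Euclidean or operator norm. For positive definite matrices, $Q\approx_\alpha Q'$ means $Q'/\alpha\preceq Q\preceq\alpha Q'$. The letters $C,C_1,C_2$ denote sufficiently large absolute constants.

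## 2 Background

There are $k$ classes, and the population is partitioned into $n\ge2$ *cells*, such as the joint values of the sensitive attributes. An *error type* is a pair $c=(i,j)$ of distinct classes, and we index the $q=k^2-k$ types by $[q]$.

*Cell rates:* For a randomized classifier, $r_c^g$ is the probability of predicting $j$ given label $i$ and cell $g$. Let $r_c=(r_c^1,\dots,r_c^n)$, and let $\mathbf r\in[0,1]^{nq}$ collect all the rates. The prevalence $\tau_c^g>0$ of cell $g$ within class $i$ is known. The overall rate is $\langle\tau_c,r_c\rangle$.

*Group rates:* A *group* is a nonzero function $G:[n]\to[0,1]$ giving a degree of membership for each cell. It is *hard* if its values are $0$ or $1$, that is, if it is a union of cells. Its rates are
$$r_c^G=\langle\pi_c^G,r_c\rangle,\qquad \pi_c^G(g)=\frac{G(g)\tau_c^g}{\sum_{g'}G(g')\tau_c^{g'}}.$$

### 2.1 Fair Performance Metric

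**Definition 1.** A fair metric with $N$ terms is a cost
$$\Psi(\mathbf r)=\sum_{c}a_c\langle\tau_c,r_c\rangle+\varphi(\mathbf r),\qquad \varphi(\mathbf r)=\sum_{j=1}^N\sum_c b_c^j\,\bigl|r_c^{G_j}-r_c^{H_j}\bigr|,$$
where $G_j,H_j$ are groups, $a,b^j\in\mathbb R^q_{\ge0}$, $\|a\|_1=1$, and $\sum_j\|b^j\|_1\le\Lambda$.

The metric of [3] is the case in which every group is a single cell, after rescaling to absorb its trade-off $\lambda<1$ into the weights $b^j$. Taking $H_j$ to be the whole population compares subgroups with the overall rate.

The procedure knows only the upper bounds $N$ and $\Lambda\ge1$. For hard groups one can always take $N=4^n$. We also consider the variant in which it receives a *list* of $M\ge2$ pairs of groups that includes every $(G_j,H_j)$. In that variant we set $N=M$.

### 2.2 Problem Statement

We use the oracle and the noise model of [3].

**Definition 2 (Oracle query).** Given the rates $\mathbf r,\mathbf r'$ of two classifiers, the oracle reports whether $\Psi(\mathbf r)>\Psi(\mathbf r')$. Its answer may be arbitrary if $|\Psi(\mathbf r)-\Psi(\mathbf r')|\le\epsilon_\Omega$.

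With overlapping groups, different parameters can define the same metric. We therefore ask for recovery of the function.

**Definition 3 (Elicitation).** A pair $(\hat a,\hat\varphi)$ is *$(\epsilon,\eta)$-accurate* if $\|\hat a-a\|_1\le\eta$ and
$$|\hat\varphi(\mathbf r)-\varphi(\mathbf r)|\le\epsilon\,\varphi(\mathbf r)+\eta\qquad\text{for the rates $\mathbf r$ of every classifier.}$$

Relative error matters because the classifiers of interest have small violations. Our query bounds depend only logarithmically on $1/\eta$. The resulting metric satisfies $|\hat\Psi-\Psi|\le\epsilon\Psi+2\eta$. Hence, over any family of classifiers, a minimizer of $\hat\Psi$ has true cost at most $((1+\epsilon)\inf\Psi+4\eta)/(1-\epsilon)$.

### 2.3 Threshold Tests – Warmup

Let $\mathbf o=\mathbf 1/k$ be the rates of the uniformly random classifier. Like [3], we query within a feasible neighborhood of $\mathbf o$.

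**Assumption 1.** For a known $\rho>0$, every $\mathbf r$ with $\|\mathbf r-\mathbf o\|_\infty\le\rho$ is attained by a classifier.

Extend $\Psi$ to $\mathbb R^{nq}$ by its formula. It is positively homogeneous, and $\Psi(X+t\mathbf 1)=\Psi(X)+t$. Given $X,X',t$, put $S=\|X\|_\infty+\|X'\|_\infty+|t|$. Comparing the feasible rates
$$\mathbf o+\tfrac\rho SX\qquad\text{and}\qquad\mathbf o+\tfrac\rho S(X'+t\mathbf 1)\tag{1}$$
tells us whether $\Psi(X)-\Psi(X')>t$, unless the two sides are within $\epsilon_\Omega S/\rho$. We give this kind of access a name.

**Definition 4.** A *$\zeta$-test* for $F:\mathbb R^n\to\mathbb R$ takes $(x,x',t)$ and reports whether $F(x)-F(x')>t$. It must be correct when the *margin* $|F(x)-F(x')-t|$ exceeds $\zeta(\|x\|+\|x'\|+|t|)$.

**Remark 1 (Bisection with tolerance $\alpha$).** Suppose $u^*$ lies in a known interval of length $L$, and the question "is $u^*>u$?" is answered correctly whenever $|u-u^*|>\alpha$. During bisection, $u^*$ stays within $\alpha$ of the current interval. So $O(\log(2+L/\alpha))$ questions give a point within $2\alpha$ of $u^*$.

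## 3 Geometry of the Metric along a Random Line

The violation splits over error types as $\varphi(\mathbf r)=\sum_cf_c(r_c)$, where
$$f_c(x)=\sum_j\bigl|\langle b^j_c(\pi_c^{G_j}-\pi_c^{H_j}),x\rangle\bigr|.$$
We therefore study functions on $\mathbb R^n$ of the form
$$F(x)=\langle\ell,x\rangle+f(x),\qquad f(x)=\sum_{j=1}^N|\langle w_j,x\rangle|.\tag{2}$$
Write $w_j=\|w_j\|\theta_j$ with $\theta_j$ a unit vector. After merging terms, we may assume that no two $\theta_j$ are parallel. In the list variant the $\theta_j$ are known, and the lengths $\|w_j\|$ are unknown and may be zero. Call $F$ *normalized* if $\|\ell\|+\sum_j\|w_j\|\le1$.

Fix $0<\gamma\le1/(250n)$, and put $B=1+2\sqrt{\ln(1/\gamma)}$ and $\mu=\gamma/N$. Draw standard Gaussian vectors $x,y\in\mathbb R^n$ and a uniform $s\in[-B,B]$, all independent. Define
$$p_j=\frac{\theta_j}{\langle\theta_j,y\rangle},\qquad t_j=-\langle p_j,x\rangle,\qquad\omega_j=|\langle w_j,y\rangle|.$$
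For all $t\in\mathbb R$ and $z\in\mathbb R^n$,
$$f(x+ty+z)=\sum_j\omega_j\,\bigl|t-t_j+\langle p_j,z\rangle\bigr|.\tag{3}$$

Almost surely the $t_j$ are distinct. The slope of $t\mapsto F(x+ty)$ takes at most $N+1$ values and rises from $-F(-y)$ to $F(y)$. At $t_j$ it jumps over an open interval $I_j$ of length $2\omega_j$. If $s\in I_j$, then $t_j$ minimizes $F(x+ty)-st$.

Let $\mathcal E$ be the event $|\langle\ell,y\rangle|+f(y)\le B$. Set $J=j$ if $\mathcal E$ holds and $s\in I_j$. Set $J=0$ in all other cases.

**Proposition 1 (The random kink).** *Let $F$ be normalized.*

1. *The law of $J$ is within total variation distance $\gamma$ of the law that gives each $j\ge1$ probability $\sqrt{2/\pi}\,\|w_j\|/B$ and gives the rest to $0$.*
2. *With probability at least $1-5\gamma$, the event $\mathcal E$ holds, $\|x\|,\|y\|\le1/\gamma$, every slope is at distance at least $\mu$ from $s$, and, if $J\neq0$,*
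$$\|p_J\|\le1/\gamma\qquad\text{and}\qquad\mu\|p_i-p_J\|\le|t_i-t_J|\ \text{ for all }i.\tag{4}$$

Inequality (4) removes the need for any separation between groups. Other kinks may be arbitrarily close to the selected one, but only if their terms are nearly parallel to it.

## 4 Metric Elicitation

The procedure has three parts: (a) eliciting the misclassification cost, (b) sampling a term of the violation, and (c) assembling the violation from samples. Violations are measured in units of misclassification cost, so the trade-off needs no separate step.

### 4.1 Eliciting the Misclassification Cost

Put $\kappa=\eta/(nq)$. For $x\in\mathbb R^n$, let $x^{[c]}\in\mathbb R^{nq}$ equal $x$ on error type $c$ and zero elsewhere. Since $\Psi(\mathbf 1^{[c]})=a_c$, bisection using (1) gives $\hat a_c\in[0,1]$ with $|\hat a_c-a_c|\le\kappa$, provided $\epsilon_\Omega\le\rho\kappa/4$. Define
$$F_c(x)=\Psi(x^{[c]})-\hat a_c\langle\tau_c,x\rangle.$$
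This has the form (2), with $f=f_c$, $\|\ell\|\le\kappa$ and $\sum_j\|w_j\|\le2\Lambda$. One query (1), with threshold $t+\hat a_c\langle\tau_c,x-x'\rangle$, is a $(2\epsilon_\Omega/\rho)$-test for $F_c$.

### 4.2 Sampling One Term of the Fairness Violation

After locating the kink $t_J$, we must read its direction $p_J$. The term may carry only a $1/N$ fraction of the total weight. Estimating the gradients on both sides of the kink and subtracting them would thus take about $n\log N$ queries.

Instead, we take one point on each side and find, once, the offset that makes the oracle indifferent between them. We then move both points by the same vector. The effect of all distant kinks cancels, and the oracle responds as if it had a linear metric with coefficients close to $p_J$.

Put $\xi=\gamma^3$, $h=\mu\xi/4$, $\beta=\gamma h/4$ and $\vartheta=\mu\beta\xi$.

> **Algorithm 1: Sampling a term.**
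> **Input:** a test for a normalized $F$, and $N,\gamma$.
>
> 1. Draw $x,y,s$ as in Section 3. Test whether $F(y)>s$ and whether $F(-y)>-s$. If either answer is no, return $0$.
> 2. Bisect $[-\gamma^{-2},\gamma^{-2}]$ with tolerance $h/4$ to get $\hat t$. At a point $t$, move left if the test reports $F(x+(t+\frac h4)y)-F(x+(t-\frac h4)y)>\frac{sh}2$, and move right otherwise.
> 3. If there is a list, return the listed $\theta_i$ whose $t_i$ is nearest to $\hat t$.
> 4. Let $D(z)=F(x+(\hat t+h)y+z)-F(x+(\hat t-h)y+z)$. Bisect $[-1,1]$ with tolerance $\vartheta/2$ to get an estimate $\hat D$ of $D(0)$.
> 5. For each $l\in[n]$, bisect $[-1/\gamma,1/\gamma]$ with tolerance $\xi$ to get $\hat p_l$. At a point $u$, move right if the test reports $D(\beta(e_l-uy))>\hat D$, and move left otherwise.
>
> **Output:** $\hat p/\|\hat p\|$, or $0$ if $\hat p=0$.

**Lemma 1.** *Let $F$ be normalized and $\zeta\le\gamma^{13}/N^2$. Algorithm 1 uses $O(\log N+n\log(1/\gamma))$ $\zeta$-tests, or $O(\log(M/\gamma))$ with a list. Its output $\hat v$ can be coupled with a vector $v$ such that*
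$$v=\theta_j\ \text{ with probability }\sqrt{2/\pi}\,\|w_j\|/B,\qquad v=0\ \text{ otherwise},$$
*and $\min_\pm\|\hat v\pm v\|\le\gamma$ with probability at least $1-6\gamma$. The vectors $v$ of repeated calls are independent, however the tests err.*

### 4.3 Eliciting the Fairness Violation

Sampling by length can miss a light term that determines $f$ where the heavy terms vanish. The standard remedy is a change of coordinates to Lewis position [7, 10]. Computing it normally requires the vectors $w_j$. We find it from samples instead. We add a large multiple of $\|x\|_1$ to $f$ and halve it repeatedly, as in [12, 13], performing one sampled step of the Cohen–Peng iteration [10] at each halving.

Suppose that $\|\ell\|\le\kappa\le1\le W$ and $\sum_j\|w_j\|\le W$. For accuracy $\epsilon$ and failure probability $\delta$, set
$$R=\lceil\log_2(W/\kappa)\rceil,\qquad\Gamma=\frac{n(R+1)}{\epsilon\delta},\qquad\gamma=\frac1{C_2\Gamma^4},$$
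$$A=64nB\sqrt{\pi/2},\qquad m_0=\lceil C_1A\log(A\Gamma)\rceil,\qquad\kappa_i=2^{R-i}\kappa.$$

> **Algorithm 2: Assembling the violation.**
> **Input:** a test for $F$, and $N,W,\kappa,\epsilon,\delta$.
>
> Set $Q_0=\kappa_0^2I$. For $i=0,\dots,R$:
>
> 1. Put $T=Q_i^{-1/2}$. Put $m=m_0$ if $i<R$, and $m=\lceil m_0/\epsilon^2\rceil$ if $i=R$.
> 2. Run Algorithm 1 $m$ times on $z\mapsto F(Tz)/(64n)$, obtaining $\hat v_1,\dots,\hat v_m$.
> 3. If $i<R$, set
> $$Q_{i+1}=T^{-1}\Bigl(\frac Am\sum_{j=1}^m\hat v_j\hat v_j^\top\Bigr)T^{-1}+\kappa_i\sum_{l=1}^n\frac{e_le_l^\top}{\|Te_l\|}.$$
>
> **Output:** $\hat f(x)=\frac Am\sum_{j=1}^m|\langle T^{-1}\hat v_j,x\rangle|$, from the last round.

The full procedure runs Algorithm 2 on each $F_c$, with $W=2\Lambda$ and failure probability $\delta/q$. It returns $\hat a$ and
$$\hat\varphi(\mathbf r)=\sum_c\hat f_c(\Pi r_c),$$
where $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$.

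## 5 Guarantees

Throughout, $\epsilon,\eta,\delta\in(0,1/2]$. Running times count real arithmetic operations, random draws and matrix square roots. We first state the general result.

**Theorem 1 (Black-box sparsification).** *Let $F$ have the form (2), with $\|\ell\|\le\kappa\le1\le W$ and $\sum_j\|w_j\|\le W$. Let $\zeta\le\kappa N^{-2}\Gamma^{-C}$. With probability at least $1-\delta$, Algorithm 2 returns $\hat f$ such that*
$$|\hat f(x)-f(x)|\le\epsilon\bigl(f(x)+\kappa\|x\|_1\bigr)\qquad\text{for all }x\in\mathbb R^n.$$
*It uses $O\bigl(n(R+\epsilon^{-2})(n+\log N)\log^3\Gamma\bigr)$ $\zeta$-tests. With a list, the factor $n+\log N$ is replaced by $\log M$.*

From now on, let $P=nq\Lambda/(\epsilon\eta\delta)$. Tildes hide powers of $\log P$.

**Theorem 2 (Elicitation with unknown groups).** *Suppose that Assumption 1 holds and $\epsilon_\Omega\le\rho N^{-2}P^{-C}$. With probability at least $1-\delta$, the procedure of Section 4 returns an $(\epsilon,\eta)$-accurate pair. The elicited violation is a nonnegative combination of $\tilde O(qn/\epsilon^2)$ group discrepancies.*

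- *Without a list, it makes $\tilde O\bigl(qn(n+\log N)/\epsilon^2\bigr)$ queries and runs in time polynomial in this bound. For arbitrary hard groups, this is $\tilde O(qn^2/\epsilon^2)$ queries.*
- *With a list, it makes $\tilde O(qn\log M/\epsilon^2)$ queries, runs in time polynomial in this bound and $M$, and outputs only listed pairs. For $n$ given disjoint groups, this is $\tilde O(qn/\epsilon^2)$ queries.*

The theorem needs no lower bound on weights or prevalences. The next result shows that its query bounds are optimal up to logarithms, even without noise.

**Theorem 3 (Queries).** *Let $\tau_c^g=1/n$, $\Lambda=1$, $\epsilon_\Omega=0$, $\epsilon\le1/30$ and $\eta\le\rho\epsilon/(qn^3)$. Consider randomized procedures that are $(\epsilon,\eta)$-accurate with probability at least $2/3$.*

1. *If $C\log(n/\epsilon)\le\log_2M\le n$, there is a list of at most $M$ pairs of hard groups for which every procedure needs*
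$$\Omega\Bigl(\frac{qn\log M}{\epsilon^2\log^7(n/\epsilon)}\Bigr)$$
*queries. Taking $M=2^n$ gives $\tilde\Omega(qn^2/\epsilon^2)$ for unknown hard groups.*
2. *For $n$ given disjoint groups, every procedure needs $\Omega(qn\min\{n,\epsilon^{-2}\})$ queries.*

Theorem 2 asks for noise that is polynomially small in the number of terms. Some condition of this form is necessary.

**Theorem 4 (Precision).** *Let $n$ be even, $\tau^g_c=1/n$, $\Lambda=1$, $\eta\le\rho\epsilon/n$ and $N\ge(2n/\epsilon)^2$. Let $K$ be even with $2\le K\le\min\{n/2,\,1/(7\epsilon)\}$, and suppose that $\epsilon_\Omega\ge18/\sqrt N$. A procedure that is $(\epsilon,\eta)$-accurate with probability at least $2/3$ on all $N$-term metrics with hard groups needs at least*
$$\frac1{6N}\binom{n/2}{K}$$
*queries.*

For example, with $N=n^3$ and small fixed $\epsilon$, noise $18/\sqrt N$ forces $n^{\Omega(1/\epsilon)}$ queries. With $N=\lceil2^{n/8}\rceil$ and $\epsilon=1/(2n)$, exponentially small noise forces $2^{\Omega(n)}$ queries, whereas $\tilde O(qn^4)$ exact comparisons suffice.

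## 6 Related Work

Metric elicitation was introduced in [1, 2] and extended to group fairness in [3]. Quadratic fairness metrics, with a lower bound for parameter recovery, are treated in [4]. Both fairness procedures assume known disjoint groups and make at least as many queries as there are parameters. Kearns et al. [5] audit and learn classifiers for rich families of subgroups under a given criterion. Ilvento [6] elicits similarity metrics for individual fairness.

A function $f$ as in (2) is the support function of a zonotope. Such functions have sparse approximations [8, 9], and $O(n/\epsilon^2)$ terms are now known to suffice [11]. The algorithms in [10, 11, 13] have access to the individual terms. Our change of coordinates and our concentration argument adapt this line of work. The new ingredient is Lemma 1, which supplies the samples when only the sum can be queried.

Reading a hidden linear form at a kink is a familiar step in extracting neural networks [14, 15], and Deza and Pournin [16] recover the generators of a zonotope from its vertices. These methods recover every term, so their cost is at least linear in $N$. Cut sparsifiers of graphs can be built from cut values [17] and from cut comparisons [18], and those results are close to the disjoint case of Theorem 2. Chen, Khanna and Nagda [19] sparsify hypergraphs in time independent of the number of edges, using oracles richer than cut values, such as an edge sampler.

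Theorem 3 adapts sketching lower bounds. For real matrices, a bound of $\tilde\Omega(n^2/\epsilon^2)$ bits was conjectured in [20] and proved by Li [21], who attaches random vectors to the vertices of a Boolean cube and uses the spectrum of majority. We use the same design with entries $\pm1$, so that the instances consist of hard groups. Part 2 is a version of the cut-sketch bound of [22]. Theorem 4 uses the Parseval argument from statistical query lower bounds [23].

## 7 Discussion Points and Future Work

- **Precision.** The tolerable noise lies between $N^{-2}$ and $N^{-1/2}$, up to polynomial factors in the other parameters. We do not determine the exponent. Our results are theoretical, and Theorem 4 indicates that a human oracle can support high accuracy only for a moderate number of terms.
- **What is recovered.** The procedure recovers the metric as a function. Without a list, the groups it outputs may have fractional memberships even if the oracle's groups are hard. Listing all pairs of hard groups avoids this with the same query bound, at the cost of exponential time and precision.
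- **Worst-group metrics.** It is essential that the violation is a sum. In the notation of Appendix C.4, take $2^{\Omega(d)}$ sign vectors with pairwise inner products at most $d/2$ in absolute value. Let $\varphi$ be the *maximum* of $|\langle\sigma,x\rangle|/d$ over an unknown subfamily. Its value at $x=\rho\sigma$ is $\rho$ if $\sigma$ is in the subfamily, and at most $\rho/2$ otherwise. Eliciting such metrics therefore takes $2^{\Omega(n)}$ queries, even without noise.

## 8 Conclusion

The groups in a fairness metric need not be disjoint or specified in advance. Pairwise comparisons can sample the terms of the metric, and this gives a polynomial-time elicitation procedure whose query complexity is optimal up to logarithmic factors.

# Appendices

## A Proofs of Section 3

**Proof of Proposition 1.** The function $y\mapsto|\langle\ell,y\rangle|+f(y)$ is $1$-Lipschitz, and its second moment is at most $1$ by Minkowski's inequality. Gaussian concentration gives $\mathbb P(\mathcal E^c)\le e^{-(B-1)^2/2}=\gamma^2$.

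On $\mathcal E$, every $I_j$ lies in $[-B,B]$. Hence
$$\mathbb P(J=j\mid x,y)=\mathbb 1_{\mathcal E}\,\omega_j/B\qquad(j\ge1).\tag{5}$$
Since $\mathbb E\omega_j=\sqrt{2/\pi}\|w_j\|$, each $\mathbb P(J=j)$ is at most its target value. The total deficit is $\mathbb E[f(y)\mathbb 1_{\mathcal E^c}]/B$, which is at most $\gamma$ by Cauchy–Schwarz. This proves part 1.

For part 2, we add four failure probabilities.

- By Markov's inequality, the probability that $\mathcal E$ fails or $\max(\|x\|,\|y\|)>1/\gamma$ is at most $(1+2n)\gamma^2\le\gamma$.
- The probability that $s$ is within $\mu$ of a slope is at most $(N+1)\mu/B\le2\gamma$.
- If $\|p_j\|>1/\gamma$, then $\omega_j\le\gamma\|w_j\|$. By (5), the probability that $J\ne0$ and $\|p_J\|>1/\gamma$ is at most $\gamma$.
- The right side of (5) does not involve $x$, so $J$ and $x$ are independent given $y$. Given $y$ and $J\neq0$, the difference $t_i-t_J$ is therefore centered Gaussian with standard deviation $\|p_i-p_J\|$. The second inequality in (4) fails with probability at most $\mu$ for each $i$, and at most $N\mu=\gamma$ in total. ∎

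## B Proofs and Details of Section 4

### B.1 Sampling a Term

**Proof of Lemma 1.** The number of tests follows from Remark 1. Using independent auxiliary randomness, couple $J$ with an index $J^*$ that has the target law of Proposition 1, so that $\mathbb P(J\ne J^*)\le\gamma$. Put $v=\theta_{J^*}$, with $\theta_0=0$. This construction does not use the answers, which gives the claimed independence. It remains to show that, on the event in part 2 of the proposition, the output is within $\gamma$ of $\pm\theta_J$.

On that event, every tested point has norm at most $3\gamma^{-3}$, and every threshold has absolute value at most $\gamma^{-3}$. Since $\gamma\le1/250$,
$$7\gamma^{-3}\zeta\le\frac{7\gamma^{10}}{N^2}<\frac{\gamma^9}{32N^2}=\frac\vartheta2.$$
Thus all tests with margin at least $\vartheta/2$ are correct.

*Line 1.* Both tests have margin at least $\mu$. The algorithm continues exactly when $-F(-y)<s<F(y)$, that is, when $J\ne0$. Assume this from now on. Since $s\in I_J$ is at distance at least $\mu$ from both endpoints, $\omega_J\ge\mu$.

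*Line 2.* We have $|t_J|\le\|p_J\|\|x\|\le\gamma^{-2}$. The function $F(x+ty)-st$ has slope at most $-\mu$ to the left of $t_J$ and at least $\mu$ to the right. If $|t-t_J|>h/4$, the test therefore has margin at least $\mu h/2\ge\vartheta/2$ and points toward $t_J$. So $|\hat t-t_J|\le h/2$.

*Line 3.* The selected index has $|t_i-t_J|\le h$. By (4), $\|p_i-p_J\|\le\xi$.

*Line 4.* Since $F$ is $1$-Lipschitz, $|D(0)|\le2h\|y\|\le1$. Hence $|\hat D-D(0)|\le\vartheta$.

*Line 5.* Let $[t]_h$ denote $t$ clipped to $[-h,h]$, so that $|t+h|-|t-h|=2[t]_h$. Let $z=\beta(e_l-uy)$ with $|u|\le1/\gamma$. Since $\langle p_i,y\rangle=1$, we have $\langle p_i,z\rangle=\beta(p_{il}-u)$. The linear part of $F$ cancels in $D(z)-D(0)$, and (3) gives
$$D(z)-D(0)=2\sum_i\omega_i\Bigl([\hat t-t_i+\beta(p_{il}-u)]_h-[\hat t-t_i]_h\Bigr).\tag{6}$$
Suppose that $|p_{Jl}-u|>\xi$. There are three kinds of summands.

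- *The index $J$.* We have $\beta|p_{Jl}-u|\le2\beta/\gamma=h/2$, so neither argument is clipped. The contribution is $2\omega_J\beta(p_{Jl}-u)$.
- *Other indices with $|t_i-t_J|\le4h$.* By (4), $|p_{il}-p_{Jl}|\le4h/\mu=\xi$. Clipping is monotone, so the contribution is zero or has the sign of $p_{Jl}-u$.
- *Indices with $L:=|t_i-t_J|>4h$.* Here $|\hat t-t_i|\ge L-h/2$. By (4) and $\beta\le\mu/2$, we have $\beta|p_{il}-u|\le h/2+L/2$. Both arguments in (6) have the same sign and absolute value at least $L/2-h>h$. The contribution is zero.

So $D(z)-D(0)$ has the sign of $p_{Jl}-u$ and absolute value greater than $2\mu\beta\xi=2\vartheta$. Then $D(z)-\hat D$ has the same sign and absolute value greater than $\vartheta$, and the test is correct. By Remark 1, $\|\hat p-p_J\|\le2\xi\sqrt n$.

Finally, $\|p_J\|\ge1/\|y\|\ge\gamma$ and $p_J/\|p_J\|=\pm\theta_J$. Normalizing a vector within $2\xi\sqrt n$ of $p_J$ therefore gives a vector within $4\xi\sqrt n/\gamma\le\gamma$ of $\pm\theta_J$. This covers both $\hat p$ and the vector $p_i$ from line 3. ∎

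### B.2 Balanced Coordinates

For $\alpha>0$, let $\mathcal W_\alpha$ be the multiset consisting of the nonzero $w_j$ and the vectors $\alpha e_1,\dots,\alpha e_n$. For $Q\succ0$, define
$$\mathcal L_\alpha(Q)=\sum_{w\in\mathcal W_\alpha}\frac{ww^\top}{\sqrt{w^\top Q^{-1}w}}.$$
Call $Q$ *$\alpha$-balanced* if $\mathcal L_\alpha(Q)\approx_{32}Q$.

**Lemma 2.** *Let $Q$ be $\alpha$-balanced and $T=Q^{-1/2}$.*

1. *We have $\sum_{w\in\mathcal W_\alpha}\|Tw\|\le32n$ and $\|T\|\le32/\alpha$.*
2. *If $Q'\approx_2\mathcal L_\alpha(Q)$, then $Q'$ is $(\alpha/2)$-balanced.*

**Proof.** The sum in part 1 is the trace of $T\mathcal L_\alpha(Q)T\preceq32I$. Keeping only the vectors $\alpha e_l$ gives $32Q\succeq\mathcal L_\alpha(Q)\succeq(\alpha/\|T\|)I$. The least eigenvalue of $Q$ is $\|T\|^{-2}$, so $\|T\|\le32/\alpha$.

For part 2, we have $Q'\approx_{64}Q$. Replacing $Q$ by $Q'$ thus changes each denominator in $\mathcal L_\alpha$ by a factor of at most $8$. Halving $\alpha$ halves $n$ of the summands and leaves the rest unchanged. Hence
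$$\mathcal L_{\alpha/2}(Q')\approx_2\mathcal L_\alpha(Q')\approx_8\mathcal L_\alpha(Q)\approx_2Q'.\qquad∎$$

The next lemma is a form of Lewis weight sampling [9, 10]. We include a proof because the terms $\alpha e_l$ are never sampled.

**Lemma 3.** *Let $Q$ be $\alpha$-balanced, $T=Q^{-1/2}$, $A\ge32n$ and $0<\delta'\le1/2$. Let $v_1,\dots,v_m$ be independent copies of a vector $v$ that equals $Tw_j/\|Tw_j\|$ with probability $\|Tw_j\|/A$, and $0$ otherwise. Each of the following holds with probability at least $1-\delta'$.*

1. *If $m\ge CA\log(A/\delta')$, then $\bigl\|\frac Am\sum_iv_iv_i^\top-A\,\mathbb Evv^\top\bigr\|\le1/128$.*
2. *If $m\ge CA\epsilon^{-2}\log(A/(\epsilon\delta'))$, then for all $z$,*
$$\Bigl|\frac Am\sum_i|\langle v_i,z\rangle|-f(Tz)\Bigr|\le\frac\epsilon2\psi(z),\qquad\text{where }\psi(z)=f(Tz)+\alpha\|Tz\|_1.$$

*Moreover, $\psi(z)\ge\|z\|/32$ for all $z$.*

**Proof.** Let $\nu$ be the measure that puts mass $\|Tw\|$ at $Tw/\|Tw\|$ for each $w\in\mathcal W_\alpha$. Its total mass is at most $32n$, and
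$$\psi(z)=\int|\langle\theta,z\rangle|\,d\nu(\theta),\qquad\Sigma:=\int\theta\theta^\top d\nu(\theta)=T\mathcal L_\alpha(Q)T\approx_{32}I.$$
Thus $\|z\|\psi(z)\ge z^\top\Sigma z\ge\|z\|^2/32$, which is the last claim. We also have $A\,\mathbb Evv^\top\preceq\Sigma$ and $A\,\mathbb E|\langle v,z\rangle|=f(Tz)$.

For part 1, the matrices $Av_iv_i^\top$ have norm at most $A$ and second moment at most $32A\cdot I$. The matrix Bernstein inequality [24] bounds the failure probability by $2n\exp(-\Omega(m/A))$.

For part 2, let $\Delta$ be the supremum of the left side over $\{\psi\le1\}$. On this set, $\|z\|\le32$. Let $Z=\frac Am\sum_i\sigma_iv_i$, where the $\sigma_i$ are independent uniform signs. Symmetrization and contraction [25, Theorem 4.12] give
$$\mathbb E\Delta\le4\,\mathbb E\sup_{\psi(z)\le1}|\langle Z,z\rangle|.$$
Put $u=\epsilon/64$. If $\psi(z)\le1$, then
$$|\langle Z,z\rangle|=\Bigl|\int\langle Z,\Sigma^{-1}\theta\rangle\langle\theta,z\rangle\,d\nu\Bigr|\le u+32\int\bigl(|\langle Z,\Sigma^{-1}\theta\rangle|-u\bigr)_+d\nu.$$
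For a fixed unit vector $\theta$, the variable $\langle Z,\Sigma^{-1}\theta\rangle$ is an average of $m$ independent centered variables. Each is bounded by $32A$ and has variance at most $A\theta^\top\Sigma^{-1}\theta\le32A$. By Bernstein's inequality, the average exceeds $u$ in absolute value with probability at most $2e^{-mu^2/(128A)}$. Therefore
$$\mathbb E\Delta\le4u+2^{18}nA\,e^{-mu^2/(128A)}\le\epsilon/8.$$

Now apply Talagrand's concentration inequality [26, Theorem 12.5]. For an empirical average of functions with values in $[0,b]$ and variances at most $V$, it gives
$$\Delta\le2\mathbb E\Delta+O\bigl(\sqrt{Vt/m}+bt/m\bigr)$$
with probability at least $1-e^{-t}$. Our functions $A|\langle v,z\rangle|$ lie in $[0,32A]$ and have mean at most $1$, so we may take $b=V=32A$. With $t=\ln(1/\delta')$ we get $\Delta\le\epsilon/2$. Homogeneity extends the bound to all $z$. ∎

## C Proofs of Section 5

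### C.1 Proof of Theorem 1

We show by induction that $Q_i$ is $\kappa_i$-balanced, outside failure events counted at the end. Since $\kappa_0\ge W$, the matrix
$$\mathcal L_{\kappa_0}(Q_0)=\kappa_0^2I+\kappa_0\sum_j\|w_j\|\theta_j\theta_j^\top$$
lies between $Q_0$ and $2Q_0$. So $Q_0$ is $\kappa_0$-balanced.

Condition on the earlier rounds, and suppose that $Q_i$ is $\kappa_i$-balanced. By Lemma 2, $\|T\|\le32/\kappa$, $\|T\ell\|\le32$ and $\sum_j\|Tw_j\|\le32n$. Hence $F(Tz)/(64n)$ is normalized. A $\zeta$-test for $F$ at $(Tz,Tz',64nt)$ is a $(\zeta/\kappa)$-test for this function at $(z,z',t)$, and $\zeta/\kappa\le\gamma^{13}/N^2$ by hypothesis. Any list is transformed by $T$.

Lemma 1 now couples the outputs $\hat v_j$ with independent vectors $v_j$ distributed as in Lemma 3. Assume that each $\hat v_j$ is within $\gamma$ of $\pm v_j$. Assume also the conclusion of Lemma 3 with $\delta'=\delta/(2(R+1))$, using part 1 if $i<R$ and part 2 if $i=R$. Its conditions on $m$ hold when $C_1$ is large. We then take $C_2$ large enough that $A\gamma\le\epsilon/256$ and $\gamma\le1/(250n)$.

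If $i<R$, then
$$\bigl\|TQ_{i+1}T-T\mathcal L_{\kappa_i}(Q_i)T\bigr\|=\Bigl\|\frac Am\sum_j\hat v_j\hat v_j^\top-A\,\mathbb Evv^\top\Bigr\|\le2A\gamma+\frac1{128}\le\frac1{64}.$$
Since $T\mathcal L_{\kappa_i}(Q_i)T\succeq I/32$, this gives $Q_{i+1}\approx_2\mathcal L_{\kappa_i}(Q_i)$. By Lemma 2, $Q_{i+1}$ is $\kappa_{i+1}$-balanced.

If $i=R$, write $x=Tz$. Replacing $v_j$ by $\hat v_j$ changes the estimate in Lemma 3 by at most $A\gamma\|z\|\le32A\gamma\psi(z)\le\epsilon\psi(z)/2$. So
$$|\hat f(x)-f(x)|\le\epsilon\psi(z)=\epsilon\bigl(f(x)+\kappa\|x\|_1\bigr).$$

The applications of Lemma 3 fail with total probability at most $\delta/2$. The number of calls to Algorithm 1 is $Rm_0+\lceil m_0/\epsilon^2\rceil=O(C_1\delta\Gamma^2\log^2(1/\gamma))$. Each fails with probability at most $6\gamma$, so their total failure probability is at most $\delta/2$ when $C_2$ is large. Finally, $m_0=O(n\log^{3/2}\Gamma)$ and $\log(1/\gamma)=O(\log\Gamma)$, and Lemma 1 gives the stated number of tests. ∎

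### C.2 Proof of Theorem 2

With $\kappa=\eta/(nq)$, $W=2\Lambda$ and failure probability $\delta/q$, we have $R=O(\log P)$ and $\Gamma\le P^{O(1)}$. The bound on $\epsilon_\Omega$ therefore meets the requirements of Section 4.1 and of Theorem 1. In particular, $\|\hat a-a\|_1\le q\kappa\le\eta$.

Each vector $\pi_c^G-\pi_c^H$ is orthogonal to $\mathbf 1$, so $f_c(\Pi x)=f_c(x)$. Also $\|\Pi r_c\|_1\le n$ for $r_c\in[0,1]^n$. Summing Theorem 1 over $c$ gives, with probability at least $1-\delta$,
$$|\hat\varphi(\mathbf r)-\varphi(\mathbf r)|\le\epsilon\varphi(\mathbf r)+\epsilon\kappa nq\le\epsilon\varphi(\mathbf r)+\eta.$$

Each term of $\hat\varphi$ has the form $|\langle w,r_c\rangle|$ with $w\perp\mathbf 1$. If $w\neq0$, choose groups with $G(g)\propto(w_g)_+/\tau_c^g$ and $H(g)\propto(-w_g)_+/\tau_c^g$. Then $w=\frac12\|w\|_1(\pi_c^G-\pi_c^H)$, so the term is a weighted group discrepancy. With a list, $w$ is already a multiple of a listed vector. The bounds on queries, terms and running time follow from Theorem 1 and the descriptions of the algorithms. ∎

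### C.3 Proof of Theorem 3

We use the Fourier coefficients of majority on $2p+1$ bits [27, Theorem 5.19]. They vanish on sets of even size. On a set of size $2j+1$, their absolute value is
$$\mathsf m_j=\frac{\binom pj}{\binom{2p}{2j}}\cdot\frac{\binom{2p}p}{4^p}.\tag{7}$$

**Lemma 4.** *Let $D=2p+1$ and $U=\{u\in\{\pm1\}^D:u_D=1\}$. For $\phi\in\mathbb R^U$ and uniform $y\in\{\pm1\}^D$,*
$$\mathbb E_y\Bigl(\sum_{u\in U}\phi_u\operatorname{sgn}\langle u,y\rangle\Bigr)^2\ge\|\phi\|^2/D^2.$$

**Proof.** Vandermonde's identity and log-concavity give $\binom{2p}{2j}\le(p+1)\binom pj^2$. We also have $\binom{2p}{2j}\le\binom{2p}p$ and $\binom{2p}p\ge4^p/D$. Hence
$$\mathsf m_j^2\ge\frac{\binom{2p}p}{(p+1)16^p}\ge\frac1{D^2|U|}.$$
Extend $\phi$ to an odd function on the cube. Its mean square is $\|\phi\|^2/|U|$, and its Fourier coefficients vanish on even sets. The sum in the lemma is $|U|$ times its convolution with majority. Parseval's identity gives the claim. ∎

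*Reduction to one block.* Split the cells into equal blocks, ignoring any remainder. Consider violations that involve one block and one error type and have total weight at most $1$. Call a family $\mathcal F$ of them *separated* if, for any distinct $f,f'\in\mathcal F$, some point of sup norm at most $1$ satisfies
$$|f-f'|>\epsilon(f+f')+2\epsilon/n^2.\tag{8}$$

Fix $a$. Choose a member of $\mathcal F$ for each block and error type, and let $\varphi$ be their sum divided by $qn$. Two different choices differ on some block and error type. Perturb $\mathbf o$ there by $\rho$ times the point in (8). At these feasible rates, $|\varphi-\varphi'|>\epsilon(\varphi+\varphi')+2\eta$, so no output is accurate for both.

For fixed random coins, a procedure with $m$ queries has at most $2^m$ outputs. Success probability $2/3$ therefore requires
$$2^m\ge\tfrac23|\mathcal F|^{\,q\cdot(\text{number of blocks})}.\tag{9}$$

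*Part 1.* Put $d=\lfloor(\log_2M)/8\rfloor$. A block has $4d$ cells, labelled $(i,\pm)$ for $i\in[2d]$. Let $z_i=r_c^{(i,+)}-r_c^{(i,-)}$. For nonzero $w\in\{0,\pm1\}^{2d}$, let $G_w$ consist of the cells $(i,w_i)$ with $w_i\neq0$. Then
$$r_c^{G_w}-r_c^{G_{-w}}=\langle w,z\rangle/\|w\|_1.\tag{10}$$
The list of all pairs $(G_w,G_{-w})$ in all blocks has size at most $n9^d\le M$. Any $z\in[-1,1]^{2d}$ comes from a point of sup norm at most $1$. Write $z=(x,y)$ with $x,y\in\mathbb R^d$.

Let $D_0=1+\log_2(d/\epsilon^2)$. The hypothesis on $M$ gives $D_0\le d$. There are $\Omega(n/d)$ blocks, so by (9) it suffices to find a separated family with
$$\log|\mathcal F|=\Omega\bigl(d^2/(\epsilon^2D_0^7)\bigr).$$

*Case $\epsilon^{-2}<128000D_0^7$.* For $V\in\{\pm1\}^{d\times d}$, let $f_V(x,y)=\|Vx+y\|_1/(d(d+1))$. This has total weight $1$ by (10). If $V$ and $V'$ differ in column $j$, then at $(e_j,-Ve_j)$ we have $f_V=0$ and $f_{V'}\ge2/(d(d+1))$. Thus (8) holds, and $|\mathcal F|=2^{d^2}$ is large enough.

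*Case $\epsilon^{-2}\ge128000D_0^7$.* Take $U$ and $D$ as in Lemma 4, with $|U|$ the largest power of $4$ not exceeding $d/(2000\epsilon^2D_0^5)$. Then $D\le D_0\le d$ and $|U|\ge16dD^2$. Put $L=2\sqrt{\ln(8|U|)}$, so that $1\le L^2\le9D$. We use only $D$ coordinates of $y$. For $V\in\{\pm1\}^{U\times d}$ with rows $v_u$, define
$$g_V(x,y)=\sum_{u\in U}|\langle v_u,x\rangle+\langle u,y\rangle|,\qquad f_V=\frac{g_V}{|U|(d+D)}.$$
Again $f_V$ has total weight $1$. Call $V$ *good* if
$$\sum_u\bigl(|\langle v_u,x\rangle|-L\bigr)_+\le d\qquad\text{for every unit vector }x.$$

If $V$ is not good, then for some $j\ge1$ a signed sum $Z$ of $j$ distinct rows has $\|Z\|>Lj+d$. For uniformly random $V$ and a fixed signed sum, $\mathbb Ee^{\|Z\|^2/(4j)}\le2^{d/2}$. Thus
$$\mathbb P(\|Z\|>Lj+d)\le2^{d/2}e^{-L^2j/4-Ld/2}\le(8|U|)^{-j}.$$
There are at most $(2|U|)^j$ such sums, so at least $2/3$ of all matrices are good. A Hamming ball of radius $|U|d/4$ contains at most an $e^{-|U|d/8}$ fraction of all matrices. Greedy selection gives at least $\frac23e^{|U|d/8}$ good matrices with $\|V-V'\|_F^2\ge|U|d$ for each pair. This family is large enough, and it remains to check (8).

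Apply Lemma 4 to each column of $V-V'$ and sum. There are $y\in\{\pm1\}^D$ and a unit vector $x$ with
$$\sum_u\operatorname{sgn}\langle u,y\rangle\,\langle v_u-v_u',x\rangle\ge\sqrt{|U|d}/D.$$
For $|b|\ge L$ and any $t$, we have $0\le|b+t|-|b|-t\operatorname{sgn}b\le2(|t|-L)_+$. Since $D$ is odd, this applies with $b=L\langle u,y\rangle$. At the point $(x,Ly)$, goodness then gives
$$g_V-g_{V'}\ge\frac{\sqrt{|U|d}}D-2d\ge\frac{\sqrt{|U|d}}{2D}>7\epsilon L|U|D.$$
The last step uses $196\epsilon^2L^2D^4|U|\le1764\epsilon^2D^5|U|<d$.

At the same point, $g_V$ and $g_{V'}$ are each at most $L|U|D+L|U|+d\le3L|U|D$. Divide the point by $L$ and the functions by $|U|(d+D)$. We obtain
$$f_V-f_{V'}>\epsilon(f_V+f_{V'})+\frac{\epsilon D}{d+D},$$
which implies (8).

*Part 2.* Use blocks of $2d$ cells, where $d=\min\{\lfloor n/2\rfloor,\lfloor1/(900\epsilon^2)\rfloor\}$, and write the rates in a block as $(x,y)$. For $V\in\{0,1\}^{d\times d}$, let
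$$f_V(x,y)=d^{-2}\sum_{i,j}V_{ij}|x_i-y_j|.$$
Choose at least $\max\{2,e^{d^2/8}\}$ matrices at pairwise Hamming distance at least $d^2/4$. Let $E$ be the difference of two of them, with rows $E_i$. Khintchine's inequality gives
$$\max_{x,y\in\{\pm1\}^d}x^\top Ey\ge\frac1{\sqrt2}\sum_i\|E_i\|\ge\frac{\|E\|_F^2}{\sqrt{2d}}\ge\frac{d^{3/2}}6.$$
For signs, $|x_i-y_j|=1-x_iy_j$. So at $(x,y)$ or at $(-x,y)$, the two functions differ by at least $1/(6\sqrt d)\ge5\epsilon$. Both are at most $2$ there, which gives (8). Now (9) yields $m=\Omega(qnd)$. ∎

### C.4 Proof of Theorem 4

Fix $a$ and one error type $c$. Put $d=n/2$, label the cells $(i,\pm)$ for $i\in[d]$, and let $x_i=r_c^{(i,+)}-r_c^{(i,-)}\in[-1,1]$. As in (10), each $\sigma\in\{\pm1\}^d$ defines two hard groups with discrepancy $\phi_x(\sigma)=|\langle\sigma,x\rangle|/d\le1$. For uniform $\sigma$ and $S\subseteq[d]$ with $|S|=K$, define
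$$f_0(x)=\mathbb E\,\phi_x(\sigma),\qquad f_S(x)=\mathbb E\Bigl[\Bigl(1+\prod_{i\in S}\sigma_i\Bigr)\phi_x(\sigma)\Bigr].$$

*Reduction to $N$ terms.* Each of these functions averages $\phi_x$ over a probability distribution. Draw $N$ independent samples $\sigma^j$ from that distribution, and let $s_j$ be independent uniform signs. By symmetrization and contraction, the expected uniform error of the empirical average on $[-1,1]^d$ is at most
$$\frac4{Nd}\,\mathbb E\Bigl\|\sum_js_j\sigma^j\Bigr\|_1\le\frac4{\sqrt N}.$$
So there are $N$-term violations $\tilde f_0,\tilde f_S$ of total weight $1$ that are within $4\|x\|_\infty/\sqrt N$ of $f_0,f_S$ at every $x$.

*No output is accurate for both $\tilde f_0$ and $\tilde f_S$.* Since $K=2p$ is even,
$$|\sigma_1+\dots+\sigma_K|=(\sigma_1+\dots+\sigma_K)\operatorname{Maj}(\sigma_1,\dots,\sigma_K,\sigma')$$
for any extra sign $\sigma'$. By (7), this function has mean $K\mathsf m_0\ge1$. Its correlation with $\sigma_1\cdots\sigma_K$ has absolute value $K\mathsf m_{p-1}=K\mathsf m_0/(K-1)$.

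Consider the feasible point with $x_i=2\rho$ for $i\in S$ and $x_i=0$ elsewhere. There,
$$f_0\ge2\rho/d,\qquad f_S\le2f_0,\qquad|f_S-f_0|=f_0/(K-1).$$
Each sampling error is at most $8\rho/\sqrt N\le\epsilon f_0$, and $2\eta\le\epsilon f_0$. An output accurate for both would give
$$|\tilde f_S-\tilde f_0|\le\epsilon(\tilde f_S+\tilde f_0)+2\eta\le5\epsilon f_0.$$
Then $|f_S-f_0|\le7\epsilon f_0\le f_0/K$, a contradiction.

*Each query exposes few sets.* Say that $x$ *exposes* $S$ if $|f_S(x)-f_0(x)|>1/\sqrt N$. This difference is the Fourier coefficient of $\phi_x$ at $S$. By Parseval's identity, each $x$ exposes at most $N$ sets.

If neither point of a query exposes $S$, then $|\tilde f_S-\tilde f_0|\le9/\sqrt N$ at both points. Since $\epsilon_\Omega\ge18/\sqrt N$, the exact answer for $\tilde f_0$ is then a permitted answer for $\tilde f_S$. Let the oracle for $\tilde f_S$ give that answer whenever it is permitted.

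Run a procedure with at most $m$ queries against the exact oracle for $\tilde f_0$, and choose $S$ uniformly and independently. With probability at least $2/3-2mN/\binom dK$, the output is accurate for $\tilde f_0$ and $S$ is never exposed. In that event the run against $\tilde f_S$ is identical, and its output is inaccurate. This probability must be at most $1/3$, so $m\ge\binom dK/(6N)$. ∎
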